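\documentclass[envcountsame]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\sub}{\subseteq}
\newcommand{\key}[1]{k(#1)}
\newcommand{\ind}{\mathrel{\bot}}
\newcommand{\ax}[1]{\mathcal{R}#1}
\newcommand{\J}{\mathfrak{J}}
\newcommand{\Jf}{\mathfrak{J}_{\rm FIN}}
\newcommand{\fin}{\models_{\rm FIN}}
\newcommand{\I}{\mathsf{I}}
\newcommand{\K}{\mathsf{K}}
\newcommand{\dn}[1]{#1^{\downarrow}}
\DeclareMathOperator{\codim}{codim}

\begin{document}

\title{Decidability Thresholds for\\ Independence Atoms and Keys}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Hannula, Kontinen and Link axiomatized general implication for keys and unary independence atoms, and showed that finite implication has no axiomatization of bounded arity. We determine how far the restriction to unary atoms can be lifted. If the given keys have at most two attributes, the atoms may be arbitrary: eleven rules axiomatize general implication, the addition of cycle rules axiomatizes finite implication, and both problems are decidable in polynomial time. The same holds for arbitrary keys when all atoms are unary. Under any other bounds on the sizes of keys and of the two sides of atoms, both problems are undecidable. We also restrict the number of keys instead of the sizes. General implication is PSPACE-complete with one key, and both problems are undecidable with two keys. Finite implication with one key is left open.
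\end{abstract}

\section{Introduction}

A key $\key{X}$ says that no two rows of a table agree on the attributes in $X$. An independence atom $X\ind Y$ says that every $X$-value in the table is combined with every $Y$-value, as happens in a Cartesian product. Each class alone has a simple theory of implication \cite{GPP,KLV}. Together, they can enforce dependencies that belong to neither class.

For example, consider a table of offers with the key $\key{\mathit{part},\mathit{supplier}}$. Suppose that every supplier offers each listed combination of a part and a category, that is, $\{\mathit{part},\mathit{category}\}\ind\mathit{supplier}$. Then a part has only one category, since a second one would produce two rows with the same key value. A query that groups by both attributes may therefore group by $\mathit{part}$ alone. Moreover, every attribute that is independent of $\mathit{part}$ is independent of the pair. An optimizer that draws such conclusions has to solve an implication problem, either for all relations (the \emph{general} problem) or for finite ones (the \emph{finite} problem).

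Hannula, Kontinen and Link \cite{HKL14,HKL16} began the study of these problems. Their main theorem states that nine rules axiomatize the general problem for keys and \emph{unary} atoms, which have one attribute on each side. They also proved that the finite problem has no axiomatization of bounded arity, using only unary atoms and keys with two attributes. For arbitrary atoms they asked whether the general problem is finitely axiomatizable and whether the finite problem is undecidable. In later work \cite{HKL21} they obtained axiomatizations and cubic algorithms for arbitrary atoms with unary functional and inclusion dependencies. This covers keys with one attribute, but not the key in our example.

We classify both problems under all bounds on the sizes of keys and of the sides of atoms. For the general problem we also find the exact threshold in the number of keys.
\begin{itemize}
\item Suppose that the given keys have at most two attributes and the atoms are arbitrary. Then two further rules suffice for the general problem, these and a family of cycle rules suffice for the finite problem, and both problems are in polynomial time (Theorems~\ref{thm:gen} and~\ref{thm:fin}).
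\item Apart from the case of unary atoms (Proposition~\ref{prop:unary}), these size bounds cannot be relaxed. With keys of three attributes and atoms $A\ind BC$, both problems are undecidable. Consequently, neither has an axiomatization of bounded arity that works without new attributes (Theorems~\ref{thm:und} and~\ref{thm:main}).
\item Without size bounds, the general problem is PSPACE-complete for one key (Theorem~\ref{thm:one}), and both problems are undecidable for two keys (Theorem~\ref{thm:und}).
\end{itemize}

Our cycle rules are modelled on those of Cosmadakis, Kanellakis and Vardi for functional and unary inclusion dependencies \cite{CKV}, and they generalize the counting argument of \cite[Lemma~1]{HKL14}. The main work lies in their completeness, which we obtain from a representation lemma for ordered sets by subspaces. The algorithm for one key is a form of backward query rewriting \cite{BLMS}. Word problems have been encoded by dependence and independence of random variables by Li \cite{Li} and by K\"uhne and Yashfe \cite{KY}. Our basic encoding adapts the Dowling geometries of \cite{KY} to relations. To it we add the constructions that bring it down to the two thresholds, in particular a way of deriving all of its keys from two.

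\section{Preliminaries}

\subsection{Independence Atoms and Keys}

A \emph{schema} $R$ is a finite set of attributes, each with an infinite domain. A \emph{relation} $r$ over $R$ is a nonempty set of tuples. We write $t(X)$ and $r(X)$ for restrictions to $X\sub R$, write $XY$ for $X\cup Y$, and identify an attribute with its singleton.

The relation $r$ satisfies the \emph{key} $\key{X}$ if distinct tuples of $r$ differ on $X$. It satisfies the \emph{atom} $X\ind Y$ if for all $t,t'\in r$ there is a \emph{witness} $s\in r$ with $s(X)=t(X)$ and $s(Y)=t'(Y)$. The sides may overlap, and $A\ind A$ says that $A$ is constant. Keys and atoms are called \emph{constraints}. In proofs we also use functional dependencies: $X\to Z$ holds if tuples that agree on $X$ agree on $Z$.

\begin{lemma}\label{lem:cancel}
If $r$ satisfies $XY\to Z$ and $XZ\ind Y$, then it satisfies $X\to Z$. In particular, $\key{XY}$ and $XZ\ind Y$ imply $X\to Z$.
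\end{lemma}
\begin{proof}
Let $t(X)=t'(X)$, and take $s$ with $s(XZ)=t(XZ)$ and $s(Y)=t'(Y)$. Then $s$ agrees with $t'$ on $XY$, so $t'(Z)=s(Z)=t(Z)$.\qed
\end{proof}

\subsection{Implication Problems}

An instance consists of $R$ and a set $\Sigma\cup\{\phi\}$ of constraints over $R$. We write $\Sigma\models\phi$ if every relation satisfying $\Sigma$ satisfies $\phi$, and $\Sigma\fin\phi$ if every finite one does. An \emph{axiomatization} for a class of instances is a set of sound rules that derives $\phi$ from $\Sigma$ whenever the implication holds. A derivation may use any constraints over $R$, but no new attributes. (New attributes change the picture; see \cite{HK}.) An axiomatization is \emph{$n$-ary} if every rule has at most $n$ premises.

\begin{table}[t]
\[\fbox{$\begin{array}{c}
\ax1\ \dfrac{}{\emptyset\ind X}\qquad
\ax2\ \dfrac{X\ind Y}{Y\ind X}\qquad
\ax3\ \dfrac{X\ind X\quad Y\ind Z}{XY\ind Z}\\[3ex]
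\ax4\ \dfrac{X\ind YZ}{X\ind Y}\qquad
\ax5\ \dfrac{X\ind Y\quad XY\ind Z}{X\ind YZ}\qquad
\ax6\ \dfrac{}{\key{R}}\\[3ex]
\ax7\ \dfrac{\key{X}}{\key{XY}}\qquad
\ax8\ \dfrac{X\ind X\quad\key{XY}}{\key{Y}}\qquad
\ax9\ \dfrac{X\ind Y\quad\key{X}}{Y\ind Y}\\[3ex]
\ax{10}\ \dfrac{\key{XY}\quad XZ\ind Y\quad XU\ind W}{XZU\ind W}\\[3ex]
\ax{11}\ \dfrac{\key{XY}\quad XZ\ind Y\quad\key{XZU}}{\key{XU}}
\end{array}$}\]
\caption{The system $\J$. Rules $\ax1$--$\ax9$ are those of \cite{HKL14}.}\label{tab}
\end{table}

Table~\ref{tab} shows the system $\J$. The system $\Jf$ has in addition, for every $n\geq1$, the two \emph{cycle rules} with premises
\[
X_1\ind Y_1,\quad\key{Y_1X_2},\quad X_2\ind Y_2,\quad\ldots,\quad X_n\ind Y_n,\quad\key{Y_nX_1}
\]
and conclusions $\key{X_1Y_1}$ and $Y_1\ind X_2$, respectively. Indices are read modulo $n$.

\begin{proposition}
The system $\J$ is sound for all relations, and $\Jf$ is sound for finite relations.
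\end{proposition}
\begin{proof}
For $\ax1$--$\ax9$ see \cite{HKL14}. The first two premises of $\ax{10}$ and $\ax{11}$ give $X\to Z$ by Lemma~\ref{lem:cancel}, and the conclusions follow. For finite $r$ we have $|r(XY)|\leq|r(X)|\,|r(Y)|$, with equality exactly when $X\ind Y$ holds. The premises of a cycle rule therefore give
\[
|r|^n\geq\prod_i|r(X_iY_i)|=\prod_i|r(Y_i)|\,|r(X_{i+1})|\geq\prod_i|r(Y_iX_{i+1})|=|r|^n.
\]
Equality holds in every factor, which yields both conclusions.\qed
\end{proof}

\subsection{Linear Relations}

Let $V_A$, for $A\in R$, be subspaces of a finite vector space $V$, and put $V(X)=\sum_{A\in X}V_A$. Every linear form $\xi$ on $V$ gives a tuple $A\mapsto\xi|_{V_A}$. We call the set of these tuples the \emph{linear relation} of the subspaces. Its restriction to $X$ has $|V(X)|$ elements. Hence it satisfies $X\ind Y$ iff $V(X)\cap V(Y)=0$, and it satisfies $\key{X}$ iff $V(X)=V(R)$.

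Derivability by $\ax1$--$\ax5$ is decidable in polynomial time \cite{GPP,KLV}. We need the completeness argument of Geiger, Paz and Pearl \cite{GPP} for these rules in the following linear form.

\begin{lemma}\label{lem:parity}
Suppose that $U\ind W$ is not derivable from a set $\Delta$ of atoms by $\ax1$--$\ax5$. Over every finite field there are subspaces $S_A$, for $A\in R$, whose linear relation satisfies $\Delta$ and violates $U\ind W$.
\end{lemma}
\begin{proof}
Shrink $U$ and $W$ until the removal of any attribute from either side gives a derivable atom. Both sides are nonempty by $\ax1$. By $\ax3$, the atom $A\ind A$ is derivable for no $A\in UW$. If $U\cap W$ contains some $A$, let $S_A$ be a line and let all other subspaces be zero.

Otherwise let the $S_A$ with $A\in UW$ be spanned by vectors whose only linear dependence, up to scalars, is that their sum is zero. Let the other subspaces be zero. Then $U\ind W$ fails. If $X\ind Y\in\Delta$ fails too, then $X$ and $Y$ partition $UW$ into nonempty parts $U_1W_1$ and $U_2W_2$, where $U=U_1U_2$ and $W=W_1W_2$. The atom $U_1W_1\ind U_2W_2$ is derivable, and by minimality so are $U_1\ind W_1$ and $U_2\ind W_2$. Rule $\ax5$ gives $U_1\ind WU_2$ and $U_2\ind WU_1$. From $W\ind U_2$ and $WU_2\ind U_1$ it then gives $W\ind U$, a contradiction.\qed
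\end{proof}

\section{The General Implication Problem}

We first treat keys with at most two attributes, and then a single key of any size. In both cases the atoms are arbitrary.

\subsection{Keys with at Most Two Attributes}\label{sec:sat}

\begin{theorem}\label{thm:gen}
Suppose that every key in $\Sigma$ has at most two attributes, and let $\phi$ be any constraint. Then $\Sigma\models\phi$ iff $\Sigma\vdash_{\J}\phi$, and this is decidable in polynomial time.
\end{theorem}

The case where $\Sigma$ has no key is immediate, for finite relations as well. If $\phi$ is an atom, use Lemma~\ref{lem:parity}. Let $\phi=\key{Z}$. If every $A\notin Z$ lies on both sides of some atom of $\Sigma$, then $\phi$ is derivable with $\ax6$ and $\ax8$. If some $A\notin Z$ does not, two tuples that differ only on $A$ form a counterexample. Here and in Subsect.~\ref{sec:fin} we may therefore assume that $\Sigma$ contains a key.

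Let $P$ consist of $\emptyset$, $R$, all singletons, the sides of the atoms in $\Sigma$, and $Z$ if $\phi=\key{Z}$. We denote its members by $a,b,c,e$. The \emph{saturation} is the least triple of binary relations $\preceq,\I,\K$ on $P$ with the following properties.
\begin{description}
\item[(S1)] The relation $\preceq$ is transitive and contains $\sub$. The relations $\I$ and $\K$ are symmetric and contain $(\emptyset,R)$. If $a\ind b\in\Sigma$ then $\I(a,b)$, and if $\key{ab}\in\Sigma$ then $\K(a,b)$.
\item[(S2)] If $a\preceq b$, then $\I(b,c)$ implies $\I(a,c)$, and $\K(a,c)$ implies $\K(b,c)$.
\item[(S3)] If $a\preceq b$, $\K(a,c)$ and $\I(b,c)$, then $b\preceq a$.
\item[(S4)] If $\I(a,a)$ then $a\preceq\emptyset$, and if $\K(a,a)$ then $R\preceq a$.
\end{description}
The \emph{finite saturation} is the least triple that also satisfies the next condition.
\begin{description}
\item[(S5)] If $\I(a_i,b_i)$ and $\K(b_i,a_{i+1})$ for all $i$ modulo $n$, then $\K(a_i,b_i)$ and $\I(b_i,a_{i+1})$ for all $i$.
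\end{description}
Both can be computed in polynomial time, as (S5) amounts to a reachability test in a digraph. The intended meaning of $a\preceq b$ is $b\to a$.

Put $\dn a=\{A\in R:\{A\}\preceq a\}$ and $\Delta=\{\dn a\ind\dn b:\I(a,b)\}$. The saturation \emph{accepts} $\key{Z}$ if $\K(Z,Z)$. It accepts an atom if that atom is derivable from $\Delta$ by $\ax1$--$\ax5$. Acceptance can be tested in polynomial time.

\begin{lemma}\label{lem:accept}
If the saturation accepts $\phi$, then $\Sigma\vdash_{\J}\phi$. If the finite saturation accepts $\phi$, then $\Sigma\vdash_{\Jf}\phi$.
\end{lemma}
\begin{proof}
Write $\vdash$ for derivability from $\Sigma$ in the relevant system. Say that $b$ \emph{absorbs} $a$ if for all $U,W\sub R$,
\[
\vdash bU\ind W\ \text{ implies }\ \vdash abU\ind W,\qquad
\vdash\key{abU}\ \text{ implies }\ \vdash\key{bU}.
\]
We claim that the three relations ``$b$ absorbs $a$'', $\vdash a\ind b$ and $\vdash\key{ab}$ satisfy the closure conditions. Conditions (S1) and (S2) follow with $\ax1$, $\ax2$, $\ax4$, $\ax6$ and $\ax7$. In (S3) we have $\vdash\key{ac}$ and $\vdash ab\ind c$, so $a$ absorbs $b$ by $\ax{10}$ and $\ax{11}$. The first half of (S4) follows from $\ax3$ and $\ax8$, and the second from $\ax{10}$ and $\ax{11}$ with $Y=\emptyset$ and $Z=R$. Condition (S5) is given by the cycle rules.

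These relations thus contain the saturation. In particular, $\K(Z,Z)$ gives $\vdash\key{Z}$. If $\I(a,b)$, we derive $a\ind b$ and then absorb the attributes of $\dn a$ and $\dn b$ one at a time. So all of $\Delta$ is derivable.\qed
\end{proof}

Call $a$ \emph{low} if $a\preceq\emptyset$ and \emph{high} if $R\preceq a$. These conditions are equivalent to $\I(a,a)$ and $\K(a,a)$, respectively. By (S2),
\begin{equation}\label{eq:triv}
\I(a,b)\text{ and $a$ high}\ \Rightarrow\ b\text{ low},\qquad
\K(a,b)\text{ and $a$ low}\ \Rightarrow\ b\text{ high}.
\end{equation}
If $\emptyset$ is high, then $\phi$ is accepted. Otherwise no member of $P$ is both low and high.

\begin{proof}[of Theorem~\ref{thm:gen}]
Suppose that $\phi$ is not accepted. We construct a counterexample, at first with one column for each member of $P$. Call $D\sub P$ \emph{admissible} if it contains $\emptyset$, is downward closed under $\preceq$, and contains no $c,e$, equal or not, with $\K(c,e)$. We maintain that the set of columns on which two distinct tuples agree is admissible.

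Start with tuples $t_0,t_1$ that agree exactly on the columns $c\preceq Z$ if $\phi=\key{Z}$, and exactly on the low columns if $\phi$ is an atom. These sets are admissible because $Z$ and $\emptyset$, respectively, are not high.

Suppose that $\I(a,b)$ and that, for some $t,t'$, no tuple agrees with $t$ in column $a$ and with $t'$ in column $b$. Then neither $a$ nor $b$ is low, so by \eqref{eq:triv} neither is high. Add a tuple $t''$ that copies $t$ on the columns $c\preceq a$, copies $t'$ on the columns $c\preceq b$, and has fresh values elsewhere. This is consistent, since a column below both $a$ and $b$ is low and hence constant.

An old tuple $s$ agrees with $t''$ on the downward closed set $D_a\cup D_b$, where
\[
D_a=\{c\preceq a:s(c)=t(c)\},\qquad D_b=\{e\preceq b:s(e)=t'(e)\}.
\]
Suppose that $\K(c,e)$ for two members of this set. They cannot both lie in $D_a$, or both in $D_b$, as $a$ and $b$ are not high. So we may assume $c\in D_a$ and $e\in D_b$. Then $\K(c,b)$ and $\I(a,b)$, and (S3) gives $a\preceq c$. Thus $s(a)=t(a)$. In the same way $s(b)=t'(b)$, contrary to the choice of $t,t'$. The invariant is therefore preserved.

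Perform these steps fairly, and let $r$ be the restriction of the union to the singleton columns. It satisfies $\Delta$ and hence the atoms of $\Sigma$. Every key of $\Sigma$ has the form $\key{ab}$ with $|a|,|b|\leq1$ and $\K(a,b)$, so distinct tuples of the union differ on it. As $\Sigma$ contains a key, distinct tuples remain distinct in $r$, and $r\models\Sigma$. If $\phi=\key{Z}$, then $t_0,t_1$ violate $\phi$.

If $\phi$ is an atom, Lemma~\ref{lem:parity} gives a relation $r^*\models\Delta$ with tuples $t_0^*,t_1^*$ that have no witness for $\phi$. Define $h\colon r\to r^*$ inductively. Put $h(t_i)=t_i^*$, and let $h(t'')$ be a witness of $\dn a\ind\dn b$ for $h(t),h(t')$. Then $h$ preserves agreement on each attribute. For $t_0,t_1$ this holds because $\Delta$ makes the low attributes constant. A witness of $\phi$ for $t_0,t_1$ would thus be mapped to one for $t_0^*,t_1^*$, so $r\not\models\phi$.

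By Lemma~\ref{lem:accept} and soundness, implication, acceptance and derivability coincide.\qed
\end{proof}

\subsection{A Single Key}

\begin{theorem}\label{thm:one}
The general implication problem is PSPACE-complete for instances in which $\Sigma$ contains at most one key.
\end{theorem}

We may assume that $\Sigma$ contains exactly one key $\key{K}$, possibly $\key{R}$, and that its atoms are closed under symmetry. We first decompose $K$ into independent parts.

A \emph{layout} consists of disjoint nonempty \emph{blocks} $K_1,\ldots,K_m\sub K$ and a \emph{support} $\sigma(A)\sub\{1,\ldots,m\}$ for each $A\in R$, with $\sigma(A)=\{i\}$ for $A\in K_i$. Write $K_I=\bigcup_{i\in I}K_i$. We require that every model $r$ of $\Sigma$ satisfies $K_{\sigma(A)}\to A$ for all $A$, and that restriction is a bijection from $r$ to $\prod_ir(K_i)$.

With each atom $X\ind Y\in\Sigma$ we associate $I=\{i:K_i\sub X\}$, $J=\{i:K_i\sub Y\}$, and the set $N$ of the remaining indices. The layout is \emph{reduced} if for each atom:
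\begin{description}
\item[(L1)] $\sigma(A)=\emptyset$ for all $A\in X\cap Y$;
\item[(L2)] $K_i\not\sub XY$ for all $i\in N$;
\item[(L3)] if $A\in X$ and $\sigma(A)\cap N=\emptyset$, then $\sigma(A)\sub I$.
\end{description}

\begin{lemma}
A reduced layout can be computed in polynomial time.
\end{lemma}
\begin{proof}
Start with the single block $K$, or with no block if $K=\emptyset$, and with full supports. Repair violations, giving priority to (L1).

If (L1) fails, then $A$ is constant. Make its support empty and remove it from its block, if it has one. If a block becomes empty, delete its index everywhere. If (L2) fails, split $K_i$ into the independent blocks $K_i\cap X$ and $K_i\cap Y$. In the supports of attributes outside $K_i$, replace $i$ by both new indices. If (L3) fails, then $A$ lies in no block, by (L1). Replace $\sigma(A)$ by $\sigma(A)\cap I$, which is correct by Lemma~\ref{lem:cancel}.

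There are at most $2|R|$ repairs of the first two kinds, and between them the supports only shrink.\qed
\end{proof}

Fix a reduced layout. A \emph{structure} consists of nonempty sets $D_1,\ldots,D_m$ and a function $f_A$ on $\prod_{i\in\sigma(A)}D_i$ for each $A\in R$. We apply $f_A$ to any $x\in\prod_iD_i$ by restriction. The structure presents the relation with the tuples $A\mapsto f_A(x)$. It is \emph{faithful} if each $d\in D_i$ is determined by the values $f_A(d)$ for $A\in K_i$. A faithful structure presents a model of $\key{K}$. Conversely, every model $r$ of $\Sigma$ is presented by a faithful structure with $D_i=r(K_i)$.

Every finite faithful structure extends to a model of $\Sigma$ by a fair sequence of the following \emph{extension steps}. Take an atom $X\ind Y\in\Sigma$ and $x,y\in\prod_iD_i$. Add a new element $z_i$ to $D_i$ for each $i\in N$, and let $u=(x_I,y_J,z_N)$. For the attributes $A$ whose support meets $N$, put $f_A(u)=f_A(x)$ if $A\in X$ and $f_A(u)=f_A(y)$ if $A\in Y$. Give distinct fresh values to all other new arguments. The step is consistent by (L1), preserves faithfulness by (L2), and makes $u$ a witness by (L3).

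It follows that $\Sigma\models\key{Z}$ iff $Z$ contains all blocks. Indeed, for $A\in K_i\setminus Z$ we can extend a structure with just two tuples that differ only on $A$.

Now let $\phi=U\ind W$. Remove from $U$ and $W$ the attributes with empty support, which are constant. Let $\mathcal S_0$ be a structure with all $D_i=\{0,1\}$ and all $f_A$ injective. If $U$ and $W$ still overlap, an extension of $\mathcal S_0$ refutes $\phi$. So assume that they are disjoint.

A \emph{pattern} gives each $A\in UW$ one variable of sort $i$ for every $i\in\sigma(A)$. Different attributes may share variables. Given a structure and values $c(A)$ for $A\in UW$, a pattern is \emph{realized} if some assignment to its variables makes $f_A$ take the value $c(A)$ for all $A\in UW$. The \emph{initial} pattern has at most one variable of each sort. A pattern is \emph{split} if $U$ and $W$ share no variable. There are two kinds of \emph{moves}.
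\begin{description}
\item[(M1)] Identify two variables of the same sort.
\item[(M2)] Choose $X\ind Y\in\Sigma$ and a set $G\sub UW\cap XY$ of attributes whose supports meet $N$. The set $G$ must use at most one variable of each sort, and its variables of sorts in $N$ must not be used outside $G$. In the attributes of $G\cap X$, replace the variable of each sort $i\notin I$ by a new variable $\mathsf x_i$. In those of $G\cap Y$, replace the variable of each sort $i\notin J$ by a new variable $\mathsf y_i$.
\end{description}

\begin{lemma}\label{lem:pattern}
$\Sigma\models U\ind W$ iff a split pattern is reachable from the initial pattern.
\end{lemma}
\begin{proof}
Consider a model of $\Sigma$ and a move from $p$ to $p'$. We show that if $p'$ is realized, then so is $p$. This is clear for (M1). For (M2), extend the assignment arbitrarily to the variables that do not occur in $p'$. It yields $x,y\in\prod_iD_i$ such that $f_A(x)=c(A)$ on $G\cap X$ and $f_A(y)=c(A)$ on $G\cap Y$. Here $x_I$ and $y_J$ carry the values of the old variables of $G$. A witness $u$ of $X\ind Y$ has $u_I=x_I$, $u_J=y_J$, and $f_A(u)=c(A)$ on $G$. Reassign the old variables of $G$ of sorts in $N$ according to $u$. This affects no attribute outside $G$, so $p$ is realized.

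For tuples $t,t'$, let $c$ agree with $t$ on $U$ and with $t'$ on $W$. Every split pattern is realized. If one is reachable, the initial pattern is therefore realized, and this provides a witness.

Conversely, suppose that $\Sigma\models U\ind W$, and extend $\mathcal S_0$ to a model. Let $c(A)=f_A(0,\ldots,0)$ on $U$ and $c(A)=f_A(1,\ldots,1)$ on $W$. The initial pattern is realized after finitely many extension steps. Suppose that a pattern is realized just after the step for $X\ind Y$, $x$ and $y$. Use (M1) to identify the variables of the same sort that have equal values. Let $G$ be the set of attributes whose argument contains a new element. No $c(A)$ is fresh, so every $A\in G$ lies in $XY$ and has the restriction of $u$ as its argument. Hence (M2) applies to $G$, and its result is realized before the step, by means of $x$ and $y$.

By induction, some reachable pattern is realized in $\mathcal S_0$. Injectivity forces the variables of $U$ to be $0$ and those of $W$ to be $1$, so this pattern is split.\qed
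\end{proof}

\begin{proof}[of Theorem~\ref{thm:one}]
Up to renaming, patterns have polynomial size. Membership in PSPACE thus follows from Lemma~\ref{lem:pattern} and Savitch's theorem.

For hardness we use propositional planning with one postcondition per operator, which is PSPACE-complete \cite{Bylander}. The input is an initial truth assignment, a set of goal literals, and a set of operators. An operator makes one literal $\ell$ true when a given set of literals holds. We may assume that this set does not mention the variable of $\ell$. The question is whether an assignment satisfying the goal is reachable.

Let the \emph{facts} be the literals and one further symbol $*$. An \emph{action} $o$ is a triple $(\mathrm{pre}_o,\mathrm{add}_o,\mathrm{del}_o)$ of sets of facts. Each operator gives an action with its precondition, $\mathrm{add}_o=\{\ell\}$ and $\mathrm{del}_o=\{\neg\ell\}$. A start action has no precondition, adds the initial literals and deletes their negations. A final action requires the goal literals, adds $*$ and deletes nothing. In all cases $\mathrm{del}_o$ is disjoint from $\mathrm{pre}_o\cup\mathrm{add}_o$.

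Consider the following process on a set $T$ of facts, initially empty. We may drop facts at any time, and we may add $\mathrm{add}_o$ when $\mathrm{pre}_o\sub T$ and $\mathrm{del}_o\cap T=\emptyset$. The set $T\setminus\{*\}$ always lies within a reachable assignment, and every plan can be simulated. So $*$ can be obtained iff the goal is reachable.

Let $K$ have an attribute $C_i$, forming its own block, for every fact or action $i$. For each fact $f$ add two attributes $B_f,B_f'$. Put
\[
G_o=\{B_f:f\in\mathrm{pre}_o\cup\mathrm{add}_o\cup\mathrm{del}_o\}\cup\{B_f':f\in\mathrm{del}_o\},
\]
and let $\sigma(A)=\{f\}\cup\{o:A\in G_o\}$ for $A\in\{B_f,B_f'\}$. Let $\Sigma$ consist of $\key{K}$ and the following atoms, with their mirror images:
\begin{itemize}
\item $K_{\sigma(A)}A\ind K\setminus K_{\sigma(A)}$ for every attribute $A$;
\item $G_oK_I\ind K_J$ for every action $o$, where $J=\mathrm{add}_o$ and $I$ consists of all indices outside $\mathrm{pre}_o\cup\mathrm{add}_o\cup\{o\}$.
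\end{itemize}
By the first family and Lemma~\ref{lem:cancel} we have defined a layout, and it is reduced. Let $\phi$ have $B_*'$ on one side and all other $B_f,B_f'$ on the other.

For a pattern, let $T$ be the set of facts $f$ for which $B_f$ and $B_f'$ use different variables of sort $f$. Initially $T=\emptyset$. Since $\sigma(B_*')=\{*\}$, a pattern is split iff $*\in T$. The first family of atoms has $N=\emptyset$ and changes no pattern.

The atom of an action $o$ has $N=\mathrm{pre}_o\cup\{o\}$. All members of $G_o$ always share their variable of sort $o$. Indeed, the atoms of other actions leave this sort alone, and the sharing forces any nonempty $G$ in a move for $o$ to be all of $G_o$. The conditions of (M2) now say that $\mathrm{pre}_o\sub T$ and $\mathrm{del}_o\cap T=\emptyset$, and the move adds $\mathrm{add}_o$ to $T$. A move (M1) drops a fact. So Lemma~\ref{lem:pattern} shows that $\Sigma\models\phi$ iff the goal is reachable.\qed
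\end{proof}

\section{The Finite Implication Problem}

We now show that the cycle rules account for everything that finiteness adds, both for keys with at most two attributes and for unary atoms. All counterexamples in this section are linear relations, except where noted.

\subsection{Keys with at Most Two Attributes}\label{sec:fin}

\begin{theorem}\label{thm:fin}
Suppose that every key in $\Sigma$ has at most two attributes, and let $\phi$ be any constraint. Then $\Sigma\fin\phi$ iff $\Sigma\vdash_{\Jf}\phi$, and this is decidable in polynomial time.
\end{theorem}

A \emph{closed system} is a finite partial order $(Q,\preceq)$ with symmetric irreflexive relations $\I$ and $\K$ that satisfy (S2), (S3) and (S5). We represent every closed system by subspaces, so that $\I$ gives trivial intersection and $\K$ gives full sum. The first lemma determines the relative sizes of the subspaces. Its proof uses a digraph like the one for 2-satisfiability \cite{APT}.

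\begin{lemma}\label{lem:weight}
Every closed system has a function $w\colon Q\to\mathbb Z$ such that:
\begin{enumerate}
\item if $a\prec b$, then $w(a)<w(b)$;
\item if $\I(a,b)$, then $w(a)+w(b)\leq0$, with equality only if $\K(a,b)$;
\item if $\K(a,b)$, then $w(a)+w(b)\geq0$, with equality only if $\I(a,b)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Take vertices $a$ and $\bar a$ for all $a\in Q$. Draw \emph{order edges} $a\to b$ and $\bar b\to\bar a$ when $a\prec b$, an \emph{$\I$-edge} $a\to\bar b$ when $\I(a,b)$, and a \emph{$\K$-edge} $\bar a\to b$ when $\K(a,b)$. Let $\rho(v)$ be the number of vertices from which $v$ is reachable, including $v$, and put $w(a)=\rho(a)-\rho(\bar a)$. Along an edge $\rho$ does not decrease, and it stays equal only if the edge lies on a cycle. This gives the weak inequalities in all three items.

Every cycle contains $\I$-edges and $\K$-edges, and they alternate along it. By (S2), an order edge that precedes or follows an $\I$-edge can be merged with it into one $\I$-edge, and likewise for $\K$-edges. If an $\I$-edge $a\to\bar b$ lies on a cycle, merge all order edges into the $\K$-edges. Then (S5) gives $\K(a,b)$, which proves item~2. Item~3 is symmetric.

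Finally, suppose that an order edge $a\to b$ lies on a cycle. Merging the order edges that follow it into the next $\I$-edge gives $\I(b,c)$ for some $c$, and puts the $\I$-edge $a\to\bar c$ on a cycle. Hence $\K(a,c)$, and (S3) gives $b\preceq a$. This is impossible, which proves item~1.\qed
\end{proof}

\begin{lemma}\label{lem:rep}
Let $Q$ be a closed system and $F$ a finite field with $|F|>|Q|^2+|Q|$. Let $S_a$, for $a\in Q$, be subspaces of a finite $F$-space $S$ such that $a\preceq b$ implies $S_a\sub S_b$, and $\I(a,b)$ implies $S_a\cap S_b=0$. Then there are a finite nonzero space $V\supseteq S$ and proper subspaces $V_a\supseteq S_a$ of $V$ such that
\[
a\preceq b\Rightarrow V_a\sub V_b,\qquad
\I(a,b)\Rightarrow V_a\cap V_b=0,\qquad
\K(a,b)\Rightarrow V_a+V_b=V.
\]
\end{lemma}
\begin{proof}
Take $w$ from Lemma~\ref{lem:weight} and a positive integer $T$ larger than every $|w(a)|$. Put $\lambda=3(\dim S+|Q|+1)$ and $\mu(a)=\lambda^{T-|w(a)|}$, and let $V\supseteq S$ have dimension $2\lambda^T$. We will have $\dim V_a=\mu(a)$ if $w(a)\leq0$, and $\codim V_a=\mu(a)$ if $w(a)\geq0$.

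We treat the elements of $Q$ in order of nonincreasing $|w|$. At any stage, with $e$ ranging over the elements already treated, put
\[
V_c^-=S_c+\sum_{e\preceq c}V_e,\qquad V_c^+=\bigcap_{e\succeq c}V_e.
\]
Both spaces are monotone in $c$. We maintain the following conditions, which hold at the start:
\begin{equation}\label{eq:inv}
V_c^-\sub V_c^+,\quad
\I(b,c)\Rightarrow V_b^-\cap V_c^-=0,\quad
\K(b,c)\Rightarrow V_b^++V_c^+=V.
\end{equation}
For treated $c$ they give $V_c^-=V_c=V_c^+$, so at the end they prove the lemma.

By the choice of $\lambda$ we have, for $0\leq j<T$,
\begin{equation}\label{eq:est}
\dim\Big(S+\sum_{w(e)<-j}V_e\Big)\leq\frac{\lambda^{T-j}}3,\qquad
\codim\bigcap_{w(e)>j}V_e\leq\frac{\lambda^{T-j}}3.
\end{equation}
If $c$ is untreated and $e$ is treated, then $|w(e)|\geq|w(c)|$. So $e\prec c$ implies $w(e)<0$, and $e\succ c$ implies $w(e)>0$. Hence
\begin{equation}\label{eq:small}
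\dim V_c^-\leq\lambda^T/3\quad\text{and}\quad\codim V_c^+\leq\lambda^T/3\qquad\text{for untreated $c$.}
\end{equation}

\emph{The choice of $V_a$.} Let $a$ be the next element, and suppose first that $w(a)\leq0$. Every $e\prec a$ has been treated, and \eqref{eq:est} gives $\dim V_a^-\leq\mu(a)/3$. Thus $\delta=\mu(a)-\dim V_a^-$ satisfies $2\mu(a)/3\leq\delta\leq\lambda^T$.

Let $\mathcal H$ consist of the spaces $V_b^-+V_c^-$ and $V_a^-+V_b^+$, for $b,c\in Q$. Choose $v_1,\ldots,v_\delta\in V_a^+$ in turn, so that $v_i$ avoids each of the spaces $H+\langle v_1,\ldots,v_{i-1}\rangle$, $H\in\mathcal H$, that does not contain $V_a^+$. This is possible because an $F$-space is not a union of fewer than $|F|$ proper subspaces. Modulo each $H\in\mathcal H$, the chosen vectors then have rank
\begin{equation}\label{eq:rank}
\min\{\delta,\ \dim(V_a^++H)-\dim H\}.
\end{equation}
Put $V_a=V_a^-+\langle v_1,\ldots,v_\delta\rangle$. Taking $H=V_a^-$ and using \eqref{eq:small}, we get $\dim V_a=\mu(a)$.

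We have $V_a^-\sub V_a\sub V_a^+$. So the first condition in \eqref{eq:inv} is preserved, and the only spaces that change are $V_a^+$ and the $V_c^-$ with $c\succeq a$ untreated. We check the other two conditions, using $V^-$ and $V^+$ for the spaces before the step.

\emph{Intersections.} Let $\I(b,c)$ with $c\succeq a$ untreated. Then $b\not\succeq a$, as $\I$ is irreflexive, so $V_b^-$ does not change. It suffices that the rank \eqref{eq:rank} is $\delta$ for $H=V_b^-+V_c^-$.
\begin{itemize}
\item Suppose that $b$ is untreated or $w(b)<0$. Then $\dim H\leq2\lambda^T/3$ by \eqref{eq:est} and \eqref{eq:small}. Hence $\dim V_a^+-\dim H\geq\lambda^T\geq\delta$.
\item Suppose that $b$ is treated and $w(b)\geq0$. Then $w(b)\geq-w(a)\geq-w(c)\geq w(b)$. By Lemma~\ref{lem:weight}, $c=a$ and $\K(a,b)$. Thus $V_a^++H\supseteq V_a^++V_b=V$, while $\codim H=\mu(b)-\dim V_a^-=\delta$.
\end{itemize}

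\emph{Sums.} Let $\K(a,b)$. We need $V_a+V_b^+=V$.
\begin{itemize}
\item Suppose that $b$ is treated and $w(b)=-w(a)$. Then $\I(a,b)$, so $V_a\cap V_b=0$ by what we have just shown. The two dimensions add up to $\dim V$.
\item Otherwise, $w(b)\geq-w(a)$ shows that $V_b^+$ is an intersection of spaces $V_e$ with $w(e)>-w(a)$. By \eqref{eq:est}, its codimension is at most $\mu(a)/3\leq\delta$. For $H=V_a^-+V_b^+$ we have $V_a^++H=V$, so \eqref{eq:rank} gives $V_a+H=V$.
\end{itemize}

If $w(a)>0$, pass to annihilators in the dual of $V$. This exchanges $V^-$ with $V^+$, $\I$ with $\K$, $\preceq$ with $\succeq$, and $w$ with $-w$. The step above used only the monotonicity of $V^-$ and $V^+$, irreflexivity, Lemma~\ref{lem:weight}, the conditions \eqref{eq:inv}, and the bounds on $\dim V^-$ and $\codim V^+$ obtained from \eqref{eq:est}. All of these are preserved by the exchange, so the same step provides the annihilator of $V_a$.\qed
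\end{proof}

\begin{proof}[of Theorem~\ref{thm:fin}]
By Lemma~\ref{lem:accept} and soundness, it suffices to give a finite counterexample when the finite saturation does not accept $\phi$. Remove the low and high members from $P$, and identify $a$ with $b$ whenever $a\preceq b\preceq a$. The result is a closed system $Q$. Fix a field $F$ as in Lemma~\ref{lem:rep}.

If $\phi$ is a key, let $S=0$. If $\phi$ is an atom, take subspaces for $\Delta$ and $\phi$ from Lemma~\ref{lem:parity}, and let $S_a$ be the sum of those indexed by $\dn a$. This family is monotone, and $\I(a,b)$ implies $S_a\cap S_b=0$. In particular, $S_a=0$ for low $a$.

Apply Lemma~\ref{lem:rep}, and put $V_a=0$ for low $a$ and $V_a=V$ for high $a$. By \eqref{eq:triv}, the three implications of the lemma hold on all of $P$. Let $r$ be the linear relation of the spaces $V_A=V_{\{A\}}$.

For $a\in P$ we have $V(a)\sub V_a$, so $r$ satisfies the atoms of $\Sigma$. For $|a|\leq1$ we have $V(a)=V_a$. Every key of $\Sigma$ is a union of two such sets related by $\K$, so its subspaces span $V$. Hence $r\models\Sigma$ and $V(R)=V$.

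If $\phi=\key{Z}$, then $Z$ is not high, so $V(Z)\sub V_Z\neq V$. If $\phi=U\ind W$, then $V(U)\cap V(W)\neq0$, because each $V_A$ contains the subspace given by Lemma~\ref{lem:parity}. In both cases $r\not\models\phi$.\qed
\end{proof}

\subsection{Unary Atoms}

One more case is needed for the classification. Its general part is the theorem of \cite{HKL14}, whose construction we repeat to obtain the time bound. Its finite part needs only Lemma~\ref{lem:weight}.

\begin{proposition}\label{prop:unary}
Suppose that all atoms in $\Sigma\cup\{\phi\}$ are unary. Then $\Sigma\models\phi$ iff $\Sigma\vdash_{\J}\phi$, and $\Sigma\fin\phi$ iff $\Sigma\vdash_{\Jf}\phi$. Both problems are decidable in polynomial time.
\end{proposition}
\begin{proof}
Add $\key{R}$ to $\Sigma$, regard atoms as symmetric, and repeat the following as long as something changes. If $A\ind A$ is present, call $A$ constant and delete it from all keys. If $\key{A}$ and $A\ind B$ are present, add $B\ind B$. For the finite problem, also apply the cycle rules to single nonconstant attributes. This takes polynomial time and produces only derivable constraints.

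Now $\phi$ is derivable if $\key{\emptyset}$ is present, if $\phi$ is a key containing a present key, or if $\phi$ is an atom that is present or has a constant side. Assume that none of these holds. We give each constant attribute a single value and disregard it, together with the atoms that mention it. Let $Q$ consist of the remaining attributes $A$ for which $\key{A}$ is absent. Every remaining atom relates two distinct members of $Q$, and every key contained in $Q$ has at least two attributes.

For the general problem, start with two tuples that agree exactly on $Z$ if $\phi=\key{Z}$, and nowhere otherwise. Fairly add, for each atom $A\ind B$ and each missing pair of values, a tuple with this pair and with fresh values elsewhere. The new tuple agrees with each older one on at most one attribute, which lies in $Q$. So all keys are preserved. It has old values only on $A$ and $B$, so it is not a witness of $\phi$ for the first two tuples. The union is a counterexample.

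For the finite problem, the present atoms and two-attribute keys make $Q$ a closed system with the trivial order. Take $w$ from Lemma~\ref{lem:weight} and a positive integer $n$ larger than every $3|w(A)|$. Let $V$ have dimension $2n$ over the algebraic closure of $\mathbb F_2$. Put $V_A=V$ for the nonconstant $A\notin Q$. For $A\in Q$, let $V_A$ be spanned by a list of $d_A=n+w(A)$ vectors, subject to one restriction that makes $\phi$ fail:
\begin{itemize}
\item if $\phi=\key{Z}$, the lists of all $A\in Z$ lie in a fixed hyperplane;
\item if $\phi=C\ind D$, the lists of $C$ and $D$, where defined, begin with the same fixed nonzero vector.
\end{itemize}
The permitted choices form an affine space. An atom holds if its two lists together are linearly independent, and a key holds if its lists span $V$. These conditions are Zariski open, so it suffices that each can be met separately.

For an atom $A\ind B$ we have $d_A+d_B\leq2n$. The inequality is strict if $A,B\in Z$, since $\key{AB}$ is then absent. Also $\{A,B\}\neq\{C,D\}$. So this condition can be met.

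For a key $\key{X}$ with $X\sub Q$, we have $\sum_{A\in X}d_A\geq2n$. The inequality is strict if $|X|\geq3$, and also if $X=\{C,D\}$, since $C\ind D$ is absent. Moreover $X\not\sub Z$. So this condition can be met as well.

A common solution has all its coordinates in a finite field, and its linear relation over that field is a counterexample.\qed
\end{proof}

\section{Undecidability and Non-axiomatizability}

In this section we show that the positive results stop exactly where we have left them.

\begin{theorem}\label{thm:und}
The general and the finite implication problem are both undecidable under each of the following restrictions:
\begin{enumerate}
\item every key has at most three attributes, and every atom has one attribute on the left and at most two on the right;
\item $\Sigma$ contains only two keys.
\end{enumerate}
\end{theorem}

\subsection{Encoding the Word Problem}

It is undecidable whether finitely many equations between words imply a further one in all semigroups \cite{Post}. The same question for finite semigroups is also undecidable \cite{Gurevich}. By adjoining an identity and naming subwords, we bring both questions into the following form.

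We are given a finite set $\Gamma$ containing symbols $1,u,v$, and a set $\Theta\sub\Gamma^3$ containing $(1,g,g)$ and $(g,1,g)$ for all $g\in\Gamma$. A \emph{solution} is a map $g\mapsto\hat g$ into a monoid such that $\hat1$ is the identity and $\hat g\hat f=\hat h$ for all $(f,g,h)\in\Theta$. The instance is \emph{valid} if $\hat u=\hat v$ in every solution. It is \emph{finitely valid} if this holds for every solution in a finite monoid.

Following the pattern of Dowling geometries \cite{KY}, let $R_0$ consist of $A_1,A_2,A_3$ and the \emph{arrows} $g_{12},g_{23},g_{13}$, for $g\in\Gamma$, together with two more arrows $1_{21}$ and $1_{32}$. An arrow $g_{ij}$ has \emph{target} $j$, and $l$ always denotes the third index. Let $\Sigma_0$ consist of $\key{A_1A_2A_3}$ and
\begin{align}
&\key{A_iA_lE},\quad A_l\ind A_iA_jE,\quad A_i\ind E&&\text{for each arrow }E=g_{ij},\label{eq:a}\\
&A_i\ind1_{ij}1_{ji}&&\text{for }|i-j|=1,\label{eq:b}\\
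&A_1\ind f_{12}\,g_{23}\,h_{13}&&\text{for }(f,g,h)\in\Theta.\label{eq:c}
\end{align}
Let $\phi_0$ be $A_1\ind u_{12}v_{12}$.

\begin{lemma}\label{lem:word}
The instance is valid iff $\Sigma_0\models\phi_0$. It is finitely valid iff $\Sigma_0\fin\phi_0$.
\end{lemma}
\begin{proof}
Let $r\models\Sigma_0$ and fix $t_0\in r$. By Lemma~\ref{lem:cancel}, each arrow $E=g_{ij}$ satisfies $A_iE\to A_j$ and $A_iA_j\to E$. Together with $A_i\ind E$, this shows that
\[
\{(t(A_i),t(A_j)):t\in r,\ t(E)=t_0(E)\}
\]
is the graph of a total function $\pi(E)\colon r(A_i)\to r(A_j)$. By \eqref{eq:b}, $\pi(1_{12})$ and $\pi(1_{23})$ are bijections, and we use them to identify the three sets $r(A_i)$. By \eqref{eq:c}, $\pi(h_{13})=\pi(g_{23})\circ\pi(f_{12})$ for all $(f,g,h)\in\Theta$. The triples $(g,1,g)$ and $(1,g,g)$ show that $\pi(g_{12})=\pi(g_{13})=\pi(g_{23})$. This common map $\hat g$ defines a solution in the monoid of all maps on $r(A_1)$, which is finite if $r$ is.

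Suppose that $\hat u=\hat v$, and let $t\in r$. Take $s,s'\in r$ that agree with $t$ on $A_1$, with $s(u_{12})=t_0(u_{12})$ and $s'(v_{12})=t_0(v_{12})$. Then $s(A_2)=s'(A_2)$, and so $s(v_{12})=s'(v_{12})$. Thus $s$ is a witness of $\phi_0$ for $t,t_0$. Since $t_0$ was arbitrary, this proves both implications from left to right.

Conversely, take a solution with $\hat u\neq\hat v$ in a monoid $H$, which we may assume countable. Let $\Lambda=\mathbb F_2[H]$ be its monoid ring, which is finite if $H$ is. Let $r_H$ have one tuple for each $(x_1,x_2,x_3)\in\Lambda^3$, with values
\[
A_i=x_i,\qquad g_{ij}=x_j-\hat gx_i.
\]
The key $\key{A_1A_2A_3}$ and the constraints \eqref{eq:a} and \eqref{eq:b} clearly hold. For \eqref{eq:c}, the values of $A_1,f_{12},g_{23}$ can be chosen freely, and $h_{13}=g_{23}+\hat gf_{12}$. Finally, $A_1=1$ cannot be combined with $u_{12}=v_{12}=0$. So $r_H\not\models\phi_0$.\qed
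\end{proof}

\begin{proof}[of Theorem~\ref{thm:und}, item 1]
The only constraints that are too large are atoms $A\ind D_1D_2D_3$. Replace each of them by $\key{AL}$ and the three atoms $A\ind LD_i$, where $L$ is a new attribute. By Lemma~\ref{lem:cancel} these imply $L\to D_1D_2D_3$, and hence the old atom. Conversely, $AD_1D_2D_3$ is a key of $r_H$ in each case. So $r_H$ satisfies the new constraints if $L$ holds the triple of values of $D_1,D_2,D_3$. Lemma~\ref{lem:word} therefore remains true after the replacement.\qed
\end{proof}

\subsection{Reduction to Two Keys}

We now derive the keys $\key{A_iA_lE}$ from two large keys, relative to some auxiliary attributes. The tool is an exchange property.

\begin{lemma}\label{lem:exchange}
If $r$ satisfies $\key{XY}$, $Z\ind X$, $X\to N$ and $NZ\to Y$, then it satisfies $NY\to Z$.
\end{lemma}
\begin{proof}
Let $t(NY)=t'(NY)$, and take $s$ with $s(X)=t(X)$ and $s(Z)=t'(Z)$. Then $s$ agrees with $t$ on $N$, hence with $t'$ on $NZ$, and hence with $t'$ on $Y$. So $s(XY)=t(XY)$. This gives $s=t$ and $t(Z)=t'(Z)$.\qed
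\end{proof}

\begin{proof}[of Theorem~\ref{thm:und}, item 2]
Add to $R_0$ attributes $\bar A_1,\bar A_2,\bar A_3$ and, for each arrow $E$, attributes $B_E,B_E',C_E,C_E',C_E''$. Let $M$ be the set of all $C_E,C_E',C_E''$. The two keys of the new set $\Sigma_2$ are
\[
K=A_1A_2A_3M,\qquad K'=\bar A_1\bar A_2\bar A_3\cup\{E,B_E,B_E':E\text{ an arrow}\}.
\]
For each arrow $E=g_{ij}$, omitting the subscript $E$, we impose
\begin{gather}
A_1A_2A_3C'C''\to B,\qquad K\setminus C'\to B',\label{eq:d}\\
EB\to C,\qquad EB'\to C',\qquad K'\setminus B\to A_iA_lC'',\label{eq:e}\\
E\ind K\setminus C,\qquad B\ind K\setminus C',\qquad A_j\ind K'\setminus B.\label{eq:f}
\end{gather}
A dependency $X\to Z$ in \eqref{eq:d} is entered into $\Sigma_2$ as the atom $XZ\ind K\setminus X$, and one in \eqref{eq:e} as $XZ\ind K'\setminus X$. By Lemma~\ref{lem:cancel}, these atoms enforce the dependencies. Finally, for every atom $A\ind X$ of $\Sigma_0$ we include $A\ind XM$. Let $\phi_2$ be $A_1\ind u_{12}v_{12}M$.

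Let $r\models\Sigma_2$, and fix an arrow $E=g_{ij}$. We apply Lemma~\ref{lem:exchange} three times.
\begin{enumerate}
\item With $(X,Y,Z,N)=(K\setminus C,\,C,\,E,\,B)$ we obtain $BC\to E$.
\item The set $(K\setminus C')E$ is a key, because $K\setminus C'\to B'$ and $EB'\to C'$. With $(X,Y,Z,N)=(K\setminus C',\,E,\,B,\,C)$ and step~1 we obtain $CE\to B$.
\item By step~2, the set $(K'\setminus B)C$ is a key. Let $N=A_iA_lC'C''E$. Then $K'\setminus B\to N$ by \eqref{eq:e}, and $NA_j\to C$ by \eqref{eq:d} and \eqref{eq:e}. With $(X,Y,Z)=(K'\setminus B,\,C,\,A_j)$ we obtain $NC\to A_j$.
\end{enumerate}
Hence $A_iA_lEM$ is a key of $r$. Call the set of tuples with a given value on $M$ a \emph{slice}. We have shown that the restriction of each slice to $R_0$ satisfies the keys of $\Sigma_0$, and it satisfies the atoms of $\Sigma_0$ by construction.

Suppose that the word problem instance is valid, or that it is finitely valid and $r$ is finite. By Lemma~\ref{lem:word}, each slice satisfies $\phi_0$. Since $r\models A_1\ind M$, every value of $A_1$ occurs in every slice. It follows that $r\models\phi_2$.

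Conversely, take a solution with $\hat u\neq\hat v$, and let $\Lambda$ be as before. Let the attributes of $K$ range freely over $\Lambda$, and define the other values, for $E=g_{ij}$, by
\begin{gather*}
E=A_j-\hat gA_i+C_E+C_E'+C_E'',\qquad B_E=E-C_E,\qquad B_E'=E-C_E',\\
\bar A_j=A_j-\sum_{E\text{ with target }j}B_E.
\end{gather*}
These equations can be solved uniquely for the attributes of $K$:
\begin{gather*}
A_j=\bar A_j+\sum_{E\text{ with target }j}B_E,\qquad C_E=E-B_E,\qquad C_E'=E-B_E',\\
C_E''=B_E'-E-(A_j-B_E)+\hat gA_i.
\end{gather*}
So $K'$ is also a key whose attributes range freely over $\Lambda$. The formulas show that \eqref{eq:d} and \eqref{eq:e} hold. For the last dependency in \eqref{eq:e}, note that $A_i$, $A_l$ and $A_j-B_E$ do not involve $B_E$ when written in terms of $K'$. As the attributes of each key range freely, the atoms that encode these dependencies hold too.

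In each atom of \eqref{eq:f}, the left side takes all values as the omitted key attribute varies, so these atoms hold. On $R_0$, each slice is a copy of $r_H$ with the arrow columns shifted by constants. This gives the atoms $A\ind XM$. The slice in which $M$ is zero is $r_H$ itself, so $\phi_2$ fails. The relation is finite if $H$ is.

Thus $\Sigma_2\models\phi_2$ iff the instance is valid, and $\Sigma_2\fin\phi_2$ iff it is finitely valid.\qed
\end{proof}

\subsection{The Classification}

For $1\leq p\leq q\leq\infty$ and $1\leq s\leq\infty$, let $\mathcal C(p,q,s)$ be the class of instances in which every key has at most $s$ attributes, and every atom has at most $p$ attributes on one side and at most $q$ on the other.

\begin{theorem}\label{thm:main}
If $s\leq2$ or $q=1$, then both implication problems for $\mathcal C(p,q,s)$ are decidable in polynomial time. In this case $\J$ axiomatizes the general problem and $\Jf$ axiomatizes the finite problem. In all other cases both problems are undecidable, and neither has an $n$-ary axiomatization for any $n$.
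\end{theorem}
\begin{proof}
The positive part is given by Theorems~\ref{thm:gen} and~\ref{thm:fin} and Proposition~\ref{prop:unary}. Every other class contains $\mathcal C(1,2,3)$, for which both problems are undecidable by Theorem~\ref{thm:und}.

It remains to see that an $n$-ary axiomatization, even a noneffective one, would give decidability. An implication with at most $n$ premises involves at most $2n+2$ subsets of $R$. Its validity, general or finite, depends only on which cells of their Venn diagram in $R$ are nonempty. Indeed, a cell can be replaced by one attribute with tuples as values, and one column can be copied to all attributes of a cell. For fixed $n$, a finite table therefore recognizes the valid implications with at most $n$ premises.

There are finitely many constraints over $R$, so the closure of $\Sigma$ under these implications is computable. If an $n$-ary axiomatization existed, then $\phi$ would be implied exactly when it lies in this closure.\qed
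\end{proof}

For $s\geq2$, no system of bounded arity can replace $\Jf$ in the positive cases, by the lower bound of \cite{HKL14}.

\section{Conclusion}

Under bounds on the sizes of keys and of the sides of atoms, implication is tractable when the keys have at most two attributes or the atoms are unary, and undecidable otherwise. In the tractable cases, eleven rules axiomatize the general problem, and the cycle rules are all that the finite problem requires in addition. The undecidable cases answer both questions raised in \cite{HKL14}. Without size bounds, the general problem passes from PSPACE-complete to undecidable between one key and two.

We have not determined the status of finite implication with one key, because the counterexamples behind Theorem~\ref{thm:one} are infinite. Nor have we classified simultaneous bounds on the number of keys and on the sizes of the constraints.

\end{document}
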